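# A short proof of second-order convergence for a negative-curvature Augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Birgin, Martínez and Schuverdt defined an Augmented Lagrangian method for twice continuously differentiable problems on a compact box. They proved that its feasible limit points are second-order stationary under the Mangasarian-Fromovitz and weak constant rank conditions. We give a short, self-contained proof of their whole convergence theorem, including finite termination of the subproblem solver. Termination follows from one uniform upper Taylor estimate, without their assumption on the number of second-derivative discontinuities. The second-order conclusion follows from an identity in which the multiplier estimates cancel, so these need not be shown to be bounded. The same argument gives the weak second-order condition for every Lagrange multiplier at any limit point that is a KKT point and satisfies weak constant rank.

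**Key words:** Nonlinear programming, Augmented Lagrangians, negative curvature, second-order conditions, weak constant rank.

## 1 Introduction

A global convergence theorem in nonlinear programming describes the optimality conditions that hold at the limit points of an algorithm. We study such a theorem for the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0,\ x\in\Omega. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^q$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$, and $\Omega=\{x\mid \ell\le x\le u\}$ with $\ell,u\in\mathbb R^n$, $\ell<u$.

It is convenient to treat all constraints alike. Given a feasible point $x^*$, let $c_1,\dots,c_r$ be those of the functions

$$h_i,\quad -h_i,\quad g_j,\quad \ell_i-x_i,\quad x_i-u_i$$

that vanish at $x^*$, and put $\mathcal L(x,y)=f(x)+\sum_{i=1}^r y_ic_i(x)$. A *Lagrange multiplier* is a vector $y\ge0$ with $\nabla\mathcal L(x^*,y)=0$, and $x^*$ is a *KKT point* if one exists. The weak second-order necessary condition (SONC) holds with $y$ if

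$$d^T\nabla^2\mathcal L(x^*,y)\,d\ge0\quad\text{for all } d\in T(x^*)=\{d\mid \nabla c_i(x^*)^Td=0,\ i=1,\dots,r\}. \tag{2}$$

These are the usual conditions. The multiplier of $h_i$ is the difference of the coefficients of $h_i$ and $-h_i$, and the bounds contribute nothing to the Hessian.

Three conditions on the constraints at $x^*$ will appear.

- *Constant positive linear dependence* (CPLD) [14]: if a nontrivial nonnegative combination of $\{\nabla c_i(x^*)\}_{i\in B}$ vanishes, then $\{\nabla c_i(x)\}_{i\in B}$ is linearly dependent for all $x$ near $x^*$. The wording in [2] asks that positive dependence persist, which implies this condition.
- *Mangasarian-Fromovitz* (MFCQ): the vectors $\nabla h_i(x^*)$ are linearly independent, and some vector orthogonal to them has negative inner product with the gradient of every active inequality and bound.
- *Weak constant rank* (WCR) [7]: the rank of $\{\nabla c_i(x)\}_{i=1}^r$ is constant near $x^*$.

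Under MFCQ, a vanishing nontrivial nonnegative combination must involve both $h_i$ and $-h_i$ for some $i$. Hence MFCQ implies CPLD.

Andreani, Birgin, Martínez and Schuverdt [2] solve (1) by approximately minimizing over $\Omega$ a sequence of Powell-Hestenes-Rockafellar Augmented Lagrangians

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big). \tag{3}$$

Their main theorem [2, Theorem 2] makes three assertions. Limit points exist and are stationary for the infeasibility. Feasible limit points satisfying CPLD are KKT points. Feasible limit points satisfying MFCQ and WCR are KKT points at which SONC holds. The method is well defined because a negative-curvature solver terminates on each subproblem [2, Theorem 1]. This is proved under their Assumption A, which allows only finitely many second-derivative discontinuities on each segment.

The termination proof in [2] takes two propositions and six lemmas, and it invokes the convergence theory of the spectral projected gradient method [11]. The proof of the main theorem takes the first-order assertions and the boundedness of the multiplier estimates from [1], and a lemma on tangent subspaces from [7]. Later papers weaken the constraint qualification [4, 5, 6, 9]. They pass through a sequential optimality condition and a companion constraint qualification, which must in turn be deduced from the rank hypotheses. They concern the outer iteration, and we know of no other termination proof for the inner solver.

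We prove both theorems from one proposition and two lemmas, using only calculus and linear algebra. There are two simplifications.

1. We bound the nonsmooth terms from above *before* expanding them. The resulting Taylor estimate is uniform on $\Omega$, so every sufficiently short trial step is accepted, whatever the type of direction. This replaces the three separate asymptotic analyses of [2], one for each type, and removes Assumption A.
2. We differentiate the tangency relations on a whole neighborhood of $x^*$. This gives a continuous function $Q$ that involves no multipliers, is almost nonnegative at the iterates, and equals the left side of (2) at $x^*$. The second-order argument then needs neither MFCQ, nor a convergent sequence of multipliers, nor an intermediate constraint qualification.

Several ingredients are known. The first-order arguments are those of [1], written out in full. Counting iterations that either give a fixed decrease or reach a smaller face is familiar from the complexity analysis of active-set methods [8, 10]. Relations (21)–(22) below are essentially the AKKT2 condition of [6]. Differentiating the constraints twice along a curve is classical [13]. For *local minimizers* that are KKT points, WCR is known to give SONC for every multiplier [3], and curves through $x^*$ are used in [4] to show that the quadratic form is independent of the multiplier. What we add to this last idea is its use at the iterates, which are generally infeasible, where it removes the multiplier estimates from the limit.

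Section 2 treats the subproblem solver and Section 3 proves the main theorem. Section 4 gives two examples, and Section 5 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $P_A$ is the Euclidean projection onto $A$.
- $z_+$ is the componentwise positive part of $z$.
- Gradients and Hessians are taken with respect to $x$.

## 2 Finite Termination of the Box-Constrained Method

The subproblems consist of minimizing over $\Omega$ a function

$$F(x)=f_0(x)+\frac12\sum_{j=1}^m[f_j(x)_+]^2, \tag{4}$$

where $f_0,\dots,f_m$ are $C^2$ on an open set containing $\Omega$. Its gradient is $\nabla f_0+\sum_j (f_j)_+\nabla f_j$. For $\varepsilon>0$, let $I_\varepsilon(x)=\{j\ge1\mid f_j(x)\ge-\varepsilon\}$. The substitute for the Hessian used in [2] is

$$\nabla^2_\varepsilon F(x)=\nabla^2f_0(x)+\sum_{j\in I_\varepsilon(x)}\Big(f_j(x)_+\nabla^2f_j(x)+\nabla f_j(x)\nabla f_j(x)^T\Big). \tag{5}$$

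This matrix is bounded on $\Omega$. Although it may be discontinuous, it gives an upper model of $F$ on a ball whose radius does not depend on $x$.

**Proposition 1.** *For all $\varepsilon,\omega>0$ there exists $\delta>0$ such that, whenever $x,x+s\in\Omega$ and $\|s\|\le\delta$,*

$$F(x+s)-F(x)\le\nabla F(x)^Ts+\tfrac12s^T\nabla^2_\varepsilon F(x)s+\omega\|s\|^2. \tag{6}$$

*Proof.* Put $\Delta_j=f_j(x+s)-f_j(x)$. By uniform continuity, all $|\Delta_j|\le\varepsilon$ when $\delta$ is small. The terms of the sum in (4) with $j\notin I_\varepsilon(x)$ then vanish at both $x$ and $x+s$. For the other terms, $f_j(x+s)\le f_j(x)_++\Delta_j$ gives $[f_j(x+s)_+]^2\le(f_j(x)_++\Delta_j)^2$. Therefore

$$F(x+s)-F(x)\le\Delta_0+\sum_{j\in I_\varepsilon(x)}\Big(f_j(x)_+\Delta_j+\tfrac12\Delta_j^2\Big).$$

Since $f_j$ is $C^2$ and $\Omega$ is compact and convex,

$$\Delta_j=\nabla f_j(x)^Ts+\tfrac12s^T\nabla^2f_j(x)s+o(\|s\|^2),\qquad \Delta_j^2=(\nabla f_j(x)^Ts)^2+o(\|s\|^2),$$

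uniformly in $x$. The coefficients $f_j(x)_+$ are bounded, so substitution gives (6). $\square$

We now state the solver. For $x\in\Omega$, let $S(x)$ be the subspace of vectors $d$ with $d_i=0$ whenever $x_i\in\{\ell_i,u_i\}$. The *face* of $x$ is $\Omega\cap(x+S(x))$. Omitting the argument $x$, write

$$G_P=P_\Omega(x-\nabla F(x))-x,\qquad G_I=P_{S(x)}(G_P),\qquad G_S=P_{S(x)}(\nabla F(x)),$$

$$H=\nabla^2_{\varepsilon_{\rm fun}}F(x),\qquad \nu=\inf\{d^THd\mid d\in S(x),\ \|d\|=1\}.$$

At a vertex, $\nu=+\infty$.

**Algorithm 2.1.** Fix $\eta,\theta\in(0,1)$, $\alpha\in(0,\frac12)$, $\beta,\kappa,\varepsilon_0,\varepsilon_{\rm fun},\varepsilon_{\rm grad}>0$, $0<\varepsilon_{\rm curv}<\varepsilon_{\rm hess}$ and $0<\underline\sigma\le1\le\overline\sigma$. An iteration takes $x\in\Omega$ to a new point $x'$ as follows.

**Step 1.** *Stopping test.* Stop if

$$\|G_P\|\le\varepsilon_{\rm grad}\quad\text{and}\quad\nu\ge-\varepsilon_{\rm hess}. \tag{7}$$

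**Step 2.** *Projected direction.* If $\|G_I\|\le\eta\|G_P\|$ and $\nu\ge-\varepsilon_{\rm curv}$, choose $\sigma\in[\underline\sigma,\overline\sigma]$, set $d=P_\Omega(x-\sigma\nabla F(x))-x$ and $t=1$, and go to Step 5.

**Step 3.** *Internal direction.* Choose $d^1\in S(x)$, equal to zero if $G_S=0$, such that

$$G_S^Td^1\le-\theta\|G_S\|\|d^1\|,\qquad\|d^1\|\ge\beta\|G_S\|. \tag{8}$$

If $\|G_S\|\ge\varepsilon_0$ or $\nu\ge-\varepsilon_{\rm curv}$, set $d=d^1$. Otherwise, choose $d^2\in S(x)$ with

$$\|d^2\|=1,\qquad G_S^Td^2\le0,\qquad (d^2)^THd^2<-\varepsilon_{\rm curv}. \tag{9}$$

In this second case, set $d=d^1$ if

$$d^1\ne0\quad\text{and}\quad \frac{G_S^Td^1}{\|d^1\|}\le\kappa\Big(G_S^Td^2+\tfrac12(d^2)^THd^2\Big), \tag{10}$$

and set $d=d^2$ if not.

**Step 4.** *Boundary step.* Let $t$ be the largest number in $(0,1]$ with $x+td\in\Omega$. If $t<1$ and $F(x+td)<F(x)$, choose $x'$ in the relative boundary of the face of $x$ with $F(x')\le F(x+td)$, and end the iteration.

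**Step 5.** *Backtracking.* Let $\varphi(t)=-\varepsilon_{\rm curv}t^2/4$ if $d^2$ was selected, and $\varphi(t)=t\nabla F(x)^Td$ otherwise. As long as the inequality

$$F(x+td)-F(x)\le\alpha\varphi(t) \tag{11}$$

fails, replace $t$ by a number in $[0.1t,0.9t]$. Then choose $x'\in\Omega$ with $F(x')\le F(x+td)$.

**Remark.** Every run of Algorithms 2.1–2.3 of [2] is a run of this algorithm. Their eigenvalue tests on the reduced Hessian are equivalent to the tests on $\nu$. Their spectral coefficient lies between $\underline\sigma=\min\{1,\sigma_{\min}\}$ and $\overline\sigma=\max\{1,\sigma_{\max}\}$. The idea of the selection rule (10) comes from [12].

The next lemma says that a first-order direction is selected only when it is neither short nor flat.

**Lemma 1.** *There exists $\zeta\in(0,1]$, depending only on the parameters, such that every selected direction other than $d^2$ satisfies*

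$$\|d\|\ge\zeta\quad\text{and}\quad\nabla F(x)^Td\le-\zeta\|d\|. \tag{12}$$

*Proof.* Let $d(\sigma)=P_\Omega(x-\sigma\nabla F(x))-x$. Its $i$th component points in the direction of $-\partial_iF(x)$ and has modulus $\min\{\sigma|\partial_iF(x)|,b_i\}$, where $b_i$ is the distance from $x_i$ to the bound in that direction. Since $G_P=d(1)$, comparing components gives

$$\|d(\sigma)\|\ge\underline\sigma\|G_P\|,\qquad\nabla F(x)^Td(\sigma)\le-\|d(\sigma)\|^2/\overline\sigma,\qquad\|G_S\|\ge\|G_I\|. \tag{13}$$

As (7) failed, $\nu\ge-\varepsilon_{\rm curv}$ implies $\|G_P\|>\varepsilon_{\rm grad}$. Thus (13) proves the assertion for Step 2.

Step 3 selects $d^1$ for one of three reasons, and each bounds $\|G_S\|$ from below:

- $\|G_S\|\ge\varepsilon_0$.
- $\nu\ge-\varepsilon_{\rm curv}$. Since the test in Step 2 failed, $\|G_S\|\ge\|G_I\|>\eta\|G_P\|>\eta\varepsilon_{\rm grad}$.
- (10) holds. By (9) and the Cauchy-Schwarz inequality, $\|G_S\|\ge\kappa\varepsilon_{\rm curv}/2$.

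Since $\nabla F(x)^Td=G_S^Td$ for $d\in S(x)$, the assertion follows from (8). $\square$

We can now prove Theorem 1 of [2] without Assumption A.

**Theorem 1.** *For every $F$ of the form (4) and every initial point in $\Omega$, Algorithm 2.1 is well defined and reaches a point satisfying (7) in finitely many iterations.*

*Proof.* Take $\delta$ from Proposition 1 with $\varepsilon=\varepsilon_{\rm fun}$ and $\omega=\varepsilon_{\rm curv}/4$. Let $C$ be an upper bound for $\frac12\|H\|+\omega$ on $\Omega$. Reduce $\delta$ so that $\delta\le\zeta$ and $C\delta\le(1-\alpha)\zeta$.

We claim that *every step $td$ with $x+td\in\Omega$ and $0<t\|d\|\le\delta$ satisfies (11)*, and hence strictly decreases $F$. If $d^2$ was selected, (6) and (9) give

$$F(x+td)-F(x)\le-\tfrac12\varepsilon_{\rm curv}t^2+\tfrac14\varepsilon_{\rm curv}t^2=\varphi(t)\le\alpha\varphi(t).$$

Otherwise, (6) and (12) give

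$$F(x+td)-F(x)\le\varphi(t)+C\|td\|^2\le\varphi(t)+(1-\alpha)\zeta\|td\|\le\alpha\varphi(t).$$

This proves the claim, and shows that backtracking is finite.

The first trial step in Step 5 has length at least $\delta$. Indeed, either $t=1$ and $\|d\|\ge\zeta\ge\delta$, or Step 4 found that this step does not decrease $F$. Only steps longer than $\delta$ are rejected, so the accepted step has length at least $\delta/10$. Consequently, an iteration ending in Step 5 decreases $F$ by at least the constant

$$\alpha\min\{\zeta\delta/10,\ \varepsilon_{\rm curv}\delta^2/400\}.$$

Since $F$ is bounded below on $\Omega$ and never increases, there are finitely many such iterations. An iteration ending in Step 4 lowers $\dim S(x)$, so at most $n$ of those occur consecutively. Hence the algorithm stops. $\square$

## 3 Convergence of the Augmented Lagrangian Method

The function (3) has the form (4), with

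$$f_0=f+\frac\rho2\|h+\lambda/\rho\|^2,\qquad f_j=\sqrt\rho\,(g_j+\mu_j/\rho),\quad j=1,\dots,p.$$

The outer method of [2] is the following.

**Algorithm 3.1.** Fix $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and positive sequences $\varepsilon_{{\rm fun},k}$, $\varepsilon_{{\rm grad},k}$, $\varepsilon_{{\rm hess},k}$ tending to zero. Perform the following steps for $k=1,2,\dots$.

**Step 1.** Choose $\lambda^k\in[\lambda_{\min},\lambda_{\max}]^q$ and $\mu^k\in[0,\mu_{\max}]^p$. Put $F_k=L_{\rho_k}(\cdot,\lambda^k,\mu^k)$.

**Step 2.** Find $x^k\in\Omega$ such that, with $H_k=\nabla^2_{\varepsilon_{{\rm fun},k}}F_k(x^k)$,

$$\|P_\Omega(x^k-\nabla F_k(x^k))-x^k\|\le\varepsilon_{{\rm grad},k},\qquad w^TH_kw\ge-\varepsilon_{{\rm hess},k}\|w\|^2\ \text{ for all } w\in S(x^k). \tag{14}$$

**Step 3.** Put $V_j^k=\max\{g_j(x^k),-\mu_j^k/\rho_k\}$ and $R_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}$. Set $\rho_{k+1}=\rho_k$ if

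$$k>1\quad\text{and}\quad R_k\le\tau R_{k-1}, \tag{15}$$

and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Remark.** Condition (14) is (7) for $F_k$. By Theorem 1, Algorithm 2.1 always completes Step 2, so Algorithm 3.1 is well defined.

The following lemma is the only place where WCR is used. At every point near $x^*$, it supplies a velocity and an acceleration along which all the $c_i$ are constant to second order.

**Lemma 2.** *Let $x^*$ be a feasible point satisfying WCR, and let $d\in T(x^*)$. There are continuous maps $v,a$ from a neighborhood of $x^*$ to $\mathbb R^n$ such that $v(x^*)=d$ and, for $i=1,\dots,r$,*

$$\nabla c_i(x)^Tv(x)=0,\qquad v(x)^T\nabla^2c_i(x)v(x)+\nabla c_i(x)^Ta(x)=0. \tag{16}$$

*Proof.* Select a maximal linearly independent subfamily of the $\nabla c_i(x^*)$, and let $A(x)$ have the corresponding gradients at $x$ as columns. Near $x^*$ these columns remain independent, so by WCR their span contains every $\nabla c_i(x)$. Define

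$$v(x)=d-A(x)\big(A(x)^TA(x)\big)^{-1}A(x)^Td,$$

with $v(x)=d$ if the subfamily is empty. Then $v$ is $C^1$, $v(x^*)=d$, and the first identity holds. Differentiating it in the direction $v(x)$ gives the second, with $a(x)=v'(x)v(x)$. $\square$

The main theorem follows. Parts (a) and (b), together with the last sentence, contain Theorem 2 of [2].

**Theorem 2.** *Every sequence $\{x^k\}$ generated by Algorithm 3.1 has a limit point, and each limit point $x^*$ has the following properties.*

*(a) It is a first-order stationary point of*

$$\text{Minimize }\|h(x)\|^2+\|g(x)_+\|^2\ \text{ subject to } x\in\Omega. \tag{17}$$

*(b) If it is feasible and satisfies CPLD, then it is a KKT point.*

*(c) If it is a KKT point and satisfies WCR, then SONC holds with every Lagrange multiplier.*

*In particular, a feasible limit point that satisfies MFCQ and WCR is a KKT point at which SONC holds.*

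*Proof.* Limit points exist because $\Omega$ is compact. We work along a subsequence on which $x^k\to x^*$, with $k$ large. Put

$$\hat\lambda^k=\lambda^k+\rho_kh(x^k),\qquad\hat\mu^k=(\mu^k+\rho_kg(x^k))_+,$$

$$J_k=\{j\mid\sqrt{\rho_k}\,(g_j(x^k)+\mu_j^k/\rho_k)\ge-\varepsilon_{{\rm fun},k}\}.$$

With all functions evaluated at $x^k$, the definitions give

$$\nabla F_k=\nabla f+\sum_{i=1}^q\hat\lambda_i^k\nabla h_i+\sum_{j=1}^p\hat\mu_j^k\nabla g_j,\qquad\text{where }\hat\mu^k_j=0\text{ for }j\notin J_k, \tag{18}$$

$$H_k=\nabla^2f+\sum_{i=1}^q\big(\hat\lambda_i^k\nabla^2h_i+\rho_k\nabla h_i\nabla h_i^T\big)+\sum_{j\in J_k}\big(\hat\mu_j^k\nabla^2g_j+\rho_k\nabla g_j\nabla g_j^T\big). \tag{19}$$

Let $z^k=P_\Omega(x^k-\nabla F_k(x^k))$ and $e^k=x^k-z^k$. By (14), $e^k\to0$, so every bound active at $x^k$ or at $z^k$ is active at $x^*$. The projection residual $x^k-\nabla F_k(x^k)-z^k$ is a nonnegative combination of the gradients of the bounds active at $z^k$. Hence

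$$e^k-\nabla F_k(x^k)\in N, \tag{20}$$

where $N$, the normal cone to $\Omega$ at $x^*$, is the closed cone generated by the gradients of the bounds active at $x^*$.

There are two cases for the penalty parameter. Either $\rho_k\to\infty$, or (15) holds at all sufficiently late iterations and so $R_k\to0$.

*Proof of (a).* If $R_k\to0$, then $x^*$ is feasible because $g(x^k)\le V^k$, so $x^*$ solves (17). If $\rho_k\to\infty$, divide (20) by $\rho_k$. Since $\lambda^k$ and $\mu^k$ are bounded, (18) gives in the limit

$$-\sum_{i=1}^qh_i(x^*)\nabla h_i(x^*)-\sum_{j=1}^pg_j(x^*)_+\nabla g_j(x^*)\in N.$$

This is stationarity for (17).

*Removal of the inactive constraints.* From now on, $x^*$ is feasible. Suppose $g_j(x^*)<0$. Then $\mu_j^k/\rho_k\to0$. This is clear if $\rho_k\to\infty$, and otherwise it follows from $V_j^k\to0$. Since $\rho_k\ge\rho_1$ and $\varepsilon_{{\rm fun},k}\to0$, we get $j\notin J_k$ for large $k$. Thus (18) and (19) involve only constraints active at $x^*$.

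Define $y^k\ge0$ by assigning $(\pm\hat\lambda^k_i)_+$ to $\pm h_i$, assigning $\hat\mu^k_j$ to $g_j$, and assigning to the bounds their coefficients in (20). Then

$$\nabla\mathcal L(x^k,y^k)=e^k\to0. \tag{21}$$

A vector $w$ orthogonal to all the $\nabla c_i(x^k)$ belongs to $S(x^k)$ and annihilates the rank-one terms in (19). Since the bounds have zero Hessians, (14) gives

$$w^T\nabla^2\mathcal L(x^k,y^k)\,w\ge-\varepsilon_{{\rm hess},k}\|w\|^2\quad\text{for every such } w. \tag{22}$$

*Proof of (b).* Among the vectors $y\ge0$ with $\nabla\mathcal L(x^k,y)=e^k$, choose one, $\bar y^k$, with the fewest nonzero entries. The gradients $\nabla c_i(x^k)$ indexed by its support are linearly independent. Otherwise, adding a suitable multiple of a dependence relation would remove an entry and preserve nonnegativity. Pass to a subsequence on which the support is a fixed set $B$.

Suppose that $\|\bar y^k\|\to\infty$ along a subsequence. Any limit point of $\bar y^k/\|\bar y^k\|$ along it then gives a vanishing nontrivial nonnegative combination of $\{\nabla c_i(x^*)\}_{i\in B}$. By CPLD, this contradicts the independence at $x^k$. So $\{\bar y^k\}$ is bounded, and any of its limit points is a Lagrange multiplier.

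*Proof of (c).* Fix $d\in T(x^*)$, take $v$ and $a$ from Lemma 2, and define the continuous function

$$Q(x)=v(x)^T\nabla^2f(x)v(x)+\nabla f(x)^Ta(x).$$

By the second identity in (16), for *every* $y\in\mathbb R^r$,

$$Q(x)=v(x)^T\nabla^2\mathcal L(x,y)\,v(x)+\nabla\mathcal L(x,y)^Ta(x). \tag{23}$$

First take $(x,y)=(x^k,y^k)$. The first identity in (16) allows $w=v(x^k)$ in (22), and with (21) we obtain

$$Q(x^k)\ge-\varepsilon_{{\rm hess},k}\|v(x^k)\|^2+(e^k)^Ta(x^k).$$

The right side tends to zero, so $Q(x^*)\ge0$. Now take $(x,y)=(x^*,y^*)$ in (23), where $y^*$ is any Lagrange multiplier. This gives

$$d^T\nabla^2\mathcal L(x^*,y^*)\,d=Q(x^*)\ge0,$$

which is (2).

The last assertion of the theorem follows from (b) and (c), since MFCQ implies CPLD. $\square$

## 4 Examples

The proofs above use neither Assumption A nor boundedness of the estimates $(\hat\lambda^k,\hat\mu^k)$. The following examples show that these properties can fail under the hypotheses of Theorem 1 and Theorem 2(c), respectively.

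**Example 1:** *Infinitely many discontinuities.* Let $\Omega=[-1,1]$, $m=1$, and $f_1(x)=x^5\sin(1/x)$ with $f_1(0)=0$. This function is $C^2$ and has a simple zero at $1/(j\pi)$ for each $j\ge1$. For any $C^2$ function $f_0$, the second derivative of $F$ jumps at all these points. Assumption A fails, but Theorem 1 applies.

**Example 2:** *Unbounded multiplier estimates.* On $\Omega=[-1,1]^3$, consider

$$\text{Minimize } x_3^2\ \text{ subject to }\ x_2+x_1^2\le0,\quad -x_2\le0,\quad x_1\le0.$$

The origin is a KKT point. It satisfies WCR, since the three gradients have rank two everywhere. It does not satisfy CPLD, since the first two gradients are opposite at the origin and independent when $x_1\ne0$.

Take $\gamma=\rho_1=32$, $\tau<1/16$, $\mu^k=0$, $\varepsilon_{{\rm grad},k}=2^{-k}$ and

$$x^k=\big(-4^{-k},\,-\tfrac12\,16^{-k},\,0\big).$$

Then $R_k=\frac12\,16^{-k}$, so (15) always fails and $\rho_k=32^k$. We have $\nabla F_k(x^k)=(-2^{-k},0,0)$, and every term of (19) is positive semidefinite. Thus (14) holds and Theorem 2(c) applies at the origin, although $\hat\mu_1^k=\hat\mu_2^k=2^{k-1}\to\infty$.

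## 5 Conclusions

Apart from standard first-order arguments, the convergence theory of [2] reduces to estimate (6) and identity (23). The estimate forces each inner iteration to give a fixed decrease or to reach a smaller face. The identity carries curvature information from the iterates to their limit, however the multiplier estimates behave.

The proof also separates the roles of the two hypotheses in [2]. MFCQ serves only to guarantee that a Lagrange multiplier exists, and CPLD suffices for that. Once a multiplier exists at a feasible limit point, WCR alone gives the weak second-order condition.
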